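# Reverse embeddings between Barron spaces on quantized inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a solid cube, the Barron spaces of $\operatorname{RePU}_s(z)=\max(0,z)^s$ shrink strictly as $s$ grows. We determine how much of this hierarchy remains on binary inputs. For $0<s<t$, the best constant in the reverse embedding $\mathcal B_{\operatorname{RePU}_s}\hookrightarrow\mathcal B_{\operatorname{RePU}_t}$ on $\{-1,1\}^d$ has exact order $d^{(t-s)(1+1/(2t))}$. Conversions that keep the direction of each neuron need an exponential constant. At $s=0$ the exponent jumps by one: every halfspace is exactly a ReLU network of path norm $O(d^{5/2}\log d)$, and some halfspaces need $\Omega(d^{5/2})$. The norms of any two non-affine Lipschitz activation functions agree up to a factor $O(d)$, and the embedding of the spectral Barron spaces gains half a derivative. We prove all of this for inputs with $q+1$ levels per coordinate, with explicit dependence on $q$.

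**Keywords:** Barron spaces, activation functions, rectified power unit, Boolean cube, quantization, threshold functions

## 1 Introduction

A shallow network with activation function $\sigma$ and arbitrarily many neurons computes a function
$$f(x)=\int_{\mathbb R^{d+1}}\sigma(\langle x,w\rangle+b)\,d\mu(w,b),\qquad x\in\mathcal X. \tag{1.1}$$
The Barron norm $\|f\|_{\mathcal B_\sigma}$ is the least total size of the parameters in such a representation. An embedding $\mathcal B_\phi\hookrightarrow\mathcal B_\psi$ bounds the price of rewriting a $\phi$-network as a $\psi$-network.

For $\mathcal X=[-1,1]^d$, many such embeddings go in one direction only, because the norm of a smoother activation function controls more derivatives. Bits, counts and pixel values, however, lie in a grid
$$\mathcal X_q=\{-1,-1+\tfrac2q,\dots,1\}^d,\qquad q\in\mathbb N,$$
where $\mathcal X_1$ is the Boolean cube. On a grid every embedding can be reversed, so the difference between two activation functions is measured by the constant
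$$\mathcal C(\phi\to\psi)=\sup_{f\ne0}\frac{\|f\|_{\mathcal B_\psi}}{\|f\|_{\mathcal B_\phi}}.$$
A linear form can map $\mathcal X_q$ onto an exponentially fine subset of an interval, which suggests that the reverse constants are exponential in $d$. We ask what they really are.

### 1.1 Related work

Our starting point is [Heeringa et al., 2023]. Extending [Li et al., 2020] and [Caragea et al., 2020], they use push-forward maps to prove three embeddings on the solid cube:

- $\mathcal B_{\operatorname{RePU}_t}\hookrightarrow\mathcal B_{\operatorname{RePU}_s}$ for real $0\le s\le t$;
- $\mathcal B_\phi\hookrightarrow\mathcal B_{\operatorname{ReLU}}$ when $\partial^2\phi$ is integrable;
- $\mathcal B_{\mathscr F,m+1}\hookrightarrow\mathcal B_{\operatorname{RePU}_m}$ for $m\in\mathbb N$, where $\mathcal B_{\mathscr F,r}$ is the spectral Barron space.

For $m=1$ the exponent $m+1$ is optimal on that domain [Caragea et al., 2020]. The embedding $\mathcal B_{\operatorname{RePU}_m}\hookrightarrow\mathcal B_{\mathscr F,m-\delta}$ is due to [Wu, 2023], from whom we take the device of cutting off a neuron's profile before taking its Fourier transform. More general parameter weights are treated in [Lu & Zhang, 2026].

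On Boolean inputs, activation functions have mostly been compared through circuit size and depth [DasGupta & Schnitger, 1992]. A halfspace may need integer weights of size $2^{\Theta(d\log d)}$ [Muroga et al., 1961; Håstad, 1994]. Nevertheless, improving on [Siu & Bruck, 1991], it was shown in [Goldmann et al., 1992] that it is the sign of a polynomial-size threshold network with one hidden layer and small weights. The idea of reducing large weights by modular arithmetic comes from that work. Their theorem concerns signs and does not give the order of a norm.

The closest sharp result is [Ardeshir et al., 2023]. With Euclidean normalization of the weights, parity has ReLU variation norm $\Theta(d)$, whereas ridge interpolants need $\Theta(d^{3/2})$. They average truncated ridge functions over random directions, and also apply this to some other targets. Proposition 2.1 develops their idea into an exact representation of every plane wave. To our knowledge, the orders of the constants in Theorem 1 were not known.

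### 1.2 Our contribution

Put
$$M_t=q^{t+1}d^{\,t+1/2}.$$
In the following theorem, the upper bounds hold for all $q,d\in\mathbb N$. The lower bounds hold for $d\ge C_t\log(2q)$, where $C_t$ depends only on $t$, and $t=1$ in points 2 and 3. Implicit constants depend only on the activation functions.

**Theorem 1.** *On $\mathcal X_q$, for all real $0<s<t$,*
$$\mathcal C(\operatorname{RePU}_s\to\operatorname{RePU}_t)\asymp M_t^{1-s/t}=\Big(q^{1+\frac1t}\,d^{\,1+\frac1{2t}}\Big)^{t-s}.$$
*In addition:*

1. *$dM_t\lesssim\mathcal C(\operatorname{Step}\to\operatorname{RePU}_t)\lesssim dM_t\log(2qd)$ for all $t>0$.*
2. *$\mathcal C(\phi\to\psi)\lesssim q^{4/3}d$ for all non-affine Lipschitz $\phi,\psi$, and $\mathcal C(\sin\to\operatorname{ReLU})\asymp q\sqrt d$.*
3. *If moreover $\partial^2\phi$ is a finite measure, then $\mathcal C(\phi\to\psi)\lesssim\log(2qd)$. This order is attained by $\mathcal C(\operatorname{ReLU}\to\tanh)$.*
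4. *$\|f\|_{\mathcal B_{\operatorname{RePU}_t}}\lesssim\sqrt q\,\|f\|_{\mathcal B_{\mathscr F,t+1/2}}$ for all $t>0$. The factor $\sqrt q$ is sharp, and no exponent below $t+\frac12$ gives a constant independent of $d$.*

For example, on binary inputs, passing from ReLU to squared ReLU costs a factor of order $d^{5/4}$ in the worst case.

The exponent arises from two competing constructions. The part of a normalized $\operatorname{RePU}_s$ neuron at frequency $\lambda$ has amplitude $\lambda^{-s}$. Parallel $\operatorname{RePU}_t$ neurons reproduce it at cost $\lambda^{t-s}$. Neurons in other directions, obtained by aliasing, reproduce it at cost $\lambda^{-s}M_t$. The two costs meet at $\lambda^t=M_t$. Sections 2 and 3 carry out these constructions, and Section 4 shows that no network does better.

### 1.3 Notation

We write $\|w\|_1$ for the $\ell^1$ norm, $e_\xi(x)=e^{i\langle x,\xi\rangle}$, and $\operatorname{RePU}_0=\operatorname{Step}=1_{(0,\infty)}$. The Fourier transform is normalized by $F(z)=\int\hat F(\lambda)e^{i\lambda z}d\lambda$. We fix $\chi\in C_c^\infty((-2,2))$ with $\chi=1$ on $[-1,1]$. Constants in $\lesssim$ and $\asymp$ never depend on $q$ or $d$.

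## 2 Embeddings into Barron spaces on a grid

After defining the spaces, we bound the norm of a plane wave and use this bound to reverse the RePU hierarchy.

### 2.1 Barron spaces on a grid

An *activation function of order $t$* is either $\operatorname{RePU}_t$ with $t\ge0$, or a real non-affine Lipschitz function, in which case $t=1$. As in [Heeringa et al., 2023], set
$$\operatorname{cost}_\sigma(w,b)=\begin{cases}(\|w\|_1+|b|)^t&\sigma=\operatorname{RePU}_t,\\1+\|w\|_1+|b|&\text{otherwise,}\end{cases}
\qquad\|f\|_{\mathcal B_\sigma}=\inf\int\operatorname{cost}_\sigma\,d|\mu|,$$
where $\mu$ ranges over the measures satisfying (1.1) on $\mathcal X_q$. We allow complex measures, which does not change the norm of a real function. Note that $\max|f|\lesssim\|f\|_{\mathcal B_\sigma}$.

For $r\ge0$ the spectral norm is
$$\|f\|_{\mathcal B_{\mathscr F,r}}=\inf\Big\{\int(1+\|\xi\|_1)^r\,d|\nu|(\xi)\ :\ f=\int e_\xi\,d\nu(\xi)\text{ on }\mathcal X_q\Big\}.$$
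It is submultiplicative, since its weight is.

Our first tool is a form of the Calderón reproducing formula; compare [Sonoda & Murata, 2017]. It is proved in the appendix.

**Lemma 2.1.** *Let $\psi$ have order $t$, and let $G$ be a Schwartz function with $\hat G$ supported in $[-2,2]$. Then*
$$\|G(\langle x,w\rangle+b)\|_{\mathcal B_\psi}\lesssim\int_{\mathbb R}|G(y)|\,(1+\|w\|_1+|b|+|y|)^t\,dy.$$

Fix $W$ such that $\hat W$ is a smooth probability density supported in $[-1,1]$. For $R\ge1$ the lemma applies to
$$G_R(z)=e^{iz}W(z/R).$$
The space $\mathcal B_\psi$ is finite-dimensional and $G_R(\langle x,\xi\rangle)\to e_\xi(x)$ as $R\to\infty$, so it contains every $e_\xi$. Since $q\mathcal X_q\subset\mathbb Z^d$, the indicator of a point $y\in\mathcal X_q$ is the mean of $e_\xi(x-y)$ over $\xi\in[-\pi q,\pi q]^d$. Hence $\mathcal B_\psi$ contains all functions on $\mathcal X_q$, and
$$\Lambda_\psi:=\sup_\xi\|e_\xi\|_{\mathcal B_\psi}<\infty,\qquad\|f\|_{\mathcal B_\psi}\le\Lambda_\psi\sum_{x\in\mathcal X_q}|f(x)|. \tag{2.1}$$
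By the triangle inequality for integrals, an upper bound on $\mathcal C(\phi\to\psi)$ only has to be checked on single $\phi$-neurons, relative to their cost.

### 2.2 Plane waves and spectral Barron spaces

On the grid, $e_\xi$ depends only on $\xi$ modulo $2\pi q\mathbb Z^d$. We choose a random representative $\eta$ with mean zero. Then $\langle x,\eta\rangle$ is usually small at each fixed $x$, so only a short piece of the wave has to be built from neurons.

**Proposition 2.1.** *If $\psi$ has order $t$, then $\|f\|_{\mathcal B_\psi}\lesssim\sqrt q\,\|f\|_{\mathcal B_{\mathscr F,t+1/2}}$. In particular, $\Lambda_\psi\lesssim M_t$.*

*Proof.* Let $r=t+\frac12$, abbreviate $\|\cdot\|_*=\|\cdot\|_{\mathcal B_{\mathscr F,r}}$, and put
$$S=\sup_\xi\,(1+\|\xi\|_1)^{-r}\|e_\xi\|_{\mathcal B_\psi}.$$
This is finite by (2.1), and $\|f\|_{\mathcal B_\psi}\le S\|f\|_*$. By periodicity it suffices to consider $\xi\in[-\pi q,\pi q]^d$. Write $m=1+\|\xi\|_1$, and let $B\ge1$ be a large constant depending on $r$. We distinguish two cases.

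- If $m\le q$, set $\eta=\xi$ and $R=Bm$.
- If $m>q$, set $\eta_j=\xi_j-2\pi q\operatorname{sgn}(\xi_j)\varepsilon_j$ and $R=B\sqrt{qm}$. Here the $\varepsilon_j$ are independent Bernoulli variables with means $|\xi_j|/(2\pi q)$.

In both cases $e_\eta=e_\xi$ on $\mathcal X_q$, and $R\le B\min(m,\sqrt{qm})$. Also $\mathbb E(1+\|\eta\|_1)^t\lesssim m^t$. In the second case this follows from $\|\eta\|_1\le m+2\pi q\sum_j\varepsilon_j$ and
$$\mathbb E\exp\Big(\frac qm\sum_j\varepsilon_j\Big)\le\exp\Big(\frac m{2\pi q}(e^{q/m}-1)\Big)\le e.$$
Lemma 2.1 therefore gives
$$\|\mathbb E\,G_R(\langle x,\eta\rangle)\|_{\mathcal B_\psi}\lesssim Rm^t\lesssim\sqrt q\,m^r. \tag{2.2}$$

We claim that
$$\|\mathbb E\,e_{\tau\eta/R}-1\|_*\le\tfrac12\qquad\text{for }|\tau|\le1. \tag{2.3}$$
Fourier inversion of $z\chi(z)$ shows that each coordinate function satisfies $\|x_j\|_*\le c$, with $c$ depending only on $r$. In the first case, the left side of (2.3) is thus at most $e^{c/B}-1$.

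In the second case $\mathbb E\eta_j=0$ and $\mathbb E\eta_j^2\le2\pi q|\xi_j|$. Moreover $c|\eta_j|/R\le2\pi c/B\le1$ for large $B$. Expanding the exponential gives
$$\|\mathbb E\,e^{i\tau\eta_jx_j/R}-1\|_*\le\sum_{k\ge2}\frac{\mathbb E(c|\eta_j|/R)^k}{k!}\le\frac{2\pi c^2q|\xi_j|}{R^2}.$$
By independence and submultiplicativity, the left side of (2.3) is at most $\exp(2\pi c^2/B^2)-1$. A large $B$ gives the claim in both cases.

Integrating (2.3) against $\hat W$ shows that $\mathbb E\,G_R(\langle x,\eta\rangle)=e_\xi(1+g)$ with $\|g\|_*\le\frac12$. With (2.2),
$$\|e_\xi\|_{\mathcal B_\psi}\le C\sqrt q\,m^r+S\|e_\xi g\|_*\le\big(C\sqrt q+\tfrac12S\big)m^r.$$
Hence $S\le2C\sqrt q$. Finally, $m\le1+\pi qd$ gives $\Lambda_\psi\lesssim\sqrt q\,(qd)^{t+1/2}=M_t$. ∎

### 2.3 Reversing the RePU hierarchy

For a bounded, compactly supported $F$, define Schwartz functions $F_j$ by
$$\hat F_0=\chi\hat F,\qquad\hat F_j(\lambda)=\big(\chi(2^{-j}\lambda)-\chi(2^{1-j}\lambda)\big)\hat F(\lambda)\quad(j\ge1).$$
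Their sum converges to $F$ at every point of continuity. Let $\psi$ have order $t$ and let $\|w\|_1+|b|\le1$. Lemma 2.1 applied to $F_j(2^{-j}\,\cdot)$ and Fourier inversion give, respectively, the two bounds in
$$\|F_j(\langle x,w\rangle+b)\|_{\mathcal B_\psi}\lesssim\min\Big(2^{j(t+1)}\int|F_j(z)|(1+|z|)^t\,dz,\ \ \Lambda_\psi\|\hat F_j\|_{L^1}\Big). \tag{2.4}$$

**Proposition 2.2.** *If $\psi$ has order $t>0$, then*
$$\mathcal C(\operatorname{RePU}_s\to\psi)\lesssim\begin{cases}\Lambda_\psi\,d\log(2qd)&s=0,\\ \Lambda_\psi^{1-s/t}&0<s<t,\\ \log(2+\Lambda_\psi)&s=t.\end{cases}$$

*Proof.* By homogeneity it suffices to consider neurons with $\|w\|_1+|b|=1$. They equal $F(\langle x,w\rangle+b)$ with $F=\chi\operatorname{RePU}_s$. Write $F$ as the product of $e^{-z}\operatorname{RePU}_s(z)$ and $e^z\chi(z)$. Then $\hat F$ is the convolution of a multiple of $(1+i\lambda)^{-s-1}$ with a Schwartz function, so
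$$|\partial^k\hat F(\lambda)|\lesssim_k(1+|\lambda|)^{-s-1-k},\qquad k\ge0. \tag{2.5}$$
It follows that $\|\hat F_j\|_{L^1}\lesssim2^{-js}$. Integration by parts gives
$$|F_j(z)|\lesssim_k2^{-js}(1+2^j|z|)^{-k}. \tag{2.6}$$
Thus (2.4) becomes
$$\|F_j(\langle x,w\rangle+b)\|_{\mathcal B_\psi}\lesssim2^{-js}\min(2^{jt},\Lambda_\psi). \tag{2.7}$$
Summing over $j\ge0$ settles $0<s\le t$.

For $s=0$ we use the classical weight bound of [Muroga et al., 1961], whose proof we recall. Let $y_x=1$ where the neuron equals one, and $y_x=-1$ elsewhere. The polyhedron
$$\{(w,b):y_x(\langle qx,w\rangle+b)\ge1\text{ for all }x\in\mathcal X_q\}$$
is nonempty and contains no line, so it has a vertex. The constraints have integer coefficients bounded by $q$. By Cramer's rule, the entries of the vertex are at most $(d+1)!\,q^{d+1}$ in modulus.

After normalizing, we may therefore assume that $|\langle x,w\rangle+b|\ge\delta$ on $\mathcal X_q$, with $\log(1/\delta)\lesssim d\log(2qd)$. Now (2.1), (2.6) with $k=1$, and (2.7) bound the norm of the neuron by a multiple of
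$$\Lambda_\psi\sum_{j\ge0}\min\Big(1,\frac{(q+1)^d}{2^j\delta}\Big)\lesssim\Lambda_\psi\,d\log(2qd).\qquad∎$$

**Remark.** Changing directions is necessary. Take $q=1$, $w_j=2^{-j}$ and $b=2^{-d}$. Then $z=\langle x,w\rangle+b$ runs through all multiples of $h=2^{1-d}$ in $(-1,1]$. Let $k=\lfloor t\rfloor+1$ and let $d$ be large. By (2.5), a $\operatorname{RePU}_t$ neuron of unit cost with weight parallel to $w$ has $k$-th differences $O(h^t)$ in $z$ at step $h$. The $k$-th difference of $\operatorname{RePU}_s$ over the points $-(k-1)h,\dots,0,h$ is $h^s$. Hence any representation of $\operatorname{RePU}_s(z)$ by parallel neurons costs $\gtrsim2^{(t-s)d}$.

## 3 Embeddings for Lipschitz activation functions on a grid

The same decomposition compares two Lipschitz activation functions without assuming any relation between them.

**Proposition 3.1.** *Let $\phi,\psi$ be non-affine and Lipschitz. Then $\mathcal C(\phi\to\psi)\lesssim q^{4/3}d$ and $\mathcal C(\sin\to\psi)\lesssim q\sqrt d$. If $\partial^2\phi$ is a finite measure, then $\mathcal C(\phi\to\psi)\lesssim\log(2qd)$.*

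*Proof.* Fix $(w,b)$ and let $L=1+\|w\|_1+|b|$. If $\phi=\operatorname{ReLU}$, normalize to $L=2$, so that $L$ is always comparable to the cost. The neuron equals $LF((\langle x,w\rangle+b)/L)$ with
$$F(z)=\chi(z)\phi(Lz)/L. \tag{3.1}$$
This function is supported in $[-2,2]$, and $|F|+|\partial F|\lesssim1$.

For $j\ge1$, $F_j$ is the convolution of $\partial F$ with $H(2^j\,\cdot)$ for a fixed Schwartz function $H$. Hence $\int|F_j(z)|(1+|z|)\,dz\lesssim2^{-j}$. Plancherel's theorem and the Cauchy–Schwarz inequality give $\|\hat F_j\|_{L^1}\lesssim2^{-j/2}$. Both bounds also hold for $j=0$. By (2.4) and Proposition 2.1,
$$\mathcal C(\phi\to\psi)\lesssim\sum_{j\ge0}\min(2^j,2^{-j/2}M_1)\lesssim M_1^{2/3}=q^{4/3}d.$$

For the sine, Proposition 2.1 gives
$$\|\sin(\langle x,w\rangle+b)\|_{\mathcal B_\psi}\le\|e_w\|_{\mathcal B_\psi}\lesssim\sqrt q\,\min(L,qd)^{3/2}\le q\sqrt d\,L.$$

Finally, suppose that $\nu=\partial^2\phi$ is a finite measure. As in [Heeringa et al., 2023], we use Taylor's formula
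$$\phi(z)=\phi(0)+\partial\phi(0+)z+\int_{(0,L]}\operatorname{ReLU}(z-y)\,d\nu(y)+\int_{[-L,0]}\operatorname{ReLU}(y-z)\,d\nu(y),\qquad|z|\le L.$$
It shows that $\mathcal C(\phi\to\operatorname{ReLU})\lesssim1$. Now apply Proposition 2.2 with $s=t=1$. ∎

Propositions 2.1, 2.2 and 3.1 together give all upper bounds in Theorem 1.

## 4 Sharpness of the embeddings

We construct a test function that correlates with one $\operatorname{RePU}_s$ neuron in a generic direction $v$, but only weakly with every $\operatorname{RePU}_t$ neuron. The spectrum of a neuron lies on a line winding around a torus. The main task is to control how often an arbitrary line approaches the line in direction $v$.

In this section $d\ge100$, and $\mathbb E$ is the average over $x\in\mathcal X_q$. We put
$$A=q\sqrt d,\qquad T=e^{d/16},\qquad[y]=\operatorname{dist}(y,\pi\mathbb Z),$$
so that $M_t=(qd)^tA$. Summing a geometric series gives
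$$\big|\mathbb E\,e^{iq\langle x,y\rangle}\big|=\prod_{j=1}^dD(y_j),\qquad D(y)=\left|\frac{\sin((q+1)y)}{(q+1)\sin y}\right|. \tag{4.1}$$

### 4.1 A generic direction

The proofs of the next two lemmas are in the appendix.

**Lemma 4.1.** *For an absolute $c>0$ we have $D(y)^2\le(1+cq^2[y]^2)^{-1}$. If $n\ge d/9$, $\omega\in[\pi,2\pi]$, and $Y$ is an interval of length $|Y|\ge1$, then*
$$\int_YD(\omega y)^n\,dy\lesssim|Y|/A.$$

**Lemma 4.2.** *There is $v\in[\pi,2\pi]^d$ such that, whenever $1\le|\tau|\le T$, at least $d/2$ indices $j$ satisfy $[\tau v_j]\ge\pi/32$.*

Fix such a $v$. The next lemma is related to the two-dimensional Littlewood–Offord estimate of [Halász, 1977]. Here the competing direction $u$ is arbitrary, and $\tau$ has an exponentially long range.

**Lemma 4.3.** *There are absolute constants $c_1,c_2>0$ with the following property. For every $u$ with $\|u\|_1\le d$, there are $\kappa\in[-3,3]$ and a measurable set $\mathcal R\subset\{(p,\tau):1\le|\tau|\le T/2\}$ such that*
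$$\Pi(p,\tau)=\prod_{j=1}^dD\big(pu_j-(\kappa p+\tau)v_j\big)$$
*satisfies:*

*(a) $\int_{-1}^1\Pi(p,\tau)\,d\tau\lesssim A^{-1}$ for every $p$.*

*(b) $\Pi(p,\tau)\le e^{-c_1d}$ if $1\le|\tau|\le T/2$ and $(p,\tau)\notin\mathcal R$.*

*(c) $|p|\ge c_2$ on $\mathcal R$, and $\iint_{\mathcal R\cap\{|p|\le L\}}\Pi\lesssim LA^{-2}$ for every $L>0$.*

*Proof.* Order the coordinates so that the ratios $r_j=u_j/v_j$ are nondecreasing. Let $n=\lfloor d/8\rfloor\ge d/9$, and put
$$\kappa=r_n,\qquad\gamma=r_{d+1-n}-r_n.$$
Since $\sum_j|r_j|\le d/\pi$, both $|r_n|$ and $|r_{d+1-n}|$ are at most $d/(\pi n)\le3$. In particular $0\le\gamma\le6$. The $j$-th argument of $D$ in $\Pi$ is
$$y_j(p,\tau)=v_j\big(p(r_j-\kappa)-\tau\big).$$
Part (a) follows from Hölder's inequality with $d$ equal exponents and Lemma 4.1.

Call $(p,\tau)$ *resonant* if $|\tau|\le T/2$ and fewer than $d/8$ indices satisfy $[y_j(p,\tau)]\ge\pi/128$. Let $\mathcal R$ consist of the resonant points with $|\tau|\ge1$. Part (b) follows from the pointwise bound in Lemma 4.1.

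For (c), we first show that any two resonant points satisfy
$$\gamma|p-p'|\le\tfrac1{128}\quad\Longrightarrow\quad|\tau-\tau'|<1. \tag{4.2}$$
At least $3d/4$ indices have $0\le r_j-\kappa\le\gamma$. For more than $d/2$ of these, both $[y_j(p,\tau)]$ and $[y_j(p',\tau')]$ are below $\pi/128$. For each such index,
$$[v_j(\tau-\tau')]<\tfrac\pi{64}+2\pi\gamma|p-p'|\le\tfrac\pi{32}.$$
As $|\tau-\tau'|\le T$, Lemma 4.2 gives (4.2).

The origin is resonant. If $\gamma=0$, then (4.2) shows that $\mathcal R$ is empty. Otherwise, tile the $p$-axis by intervals of length $1/(128\gamma)$, one of them centred at zero. By (4.2), no point of $\mathcal R$ lies over the central interval, so $|p|\ge1/1536$ on $\mathcal R$. Over any other interval $I$, the set $\mathcal R$ is contained in $I\times J$ for some interval $J$ of length one.

We claim that
$$\iint_{I\times J}\Pi\lesssim|I|A^{-2}. \tag{4.3}$$
Pair each $j\le n$ with $j'=d+1-j$, and bound the unpaired factors by one. For a given pair, $\alpha=\kappa-r_j$ and $\beta=r_{j'}-\kappa$ are nonnegative, and $\alpha+\beta\ge\gamma$. By Hölder's inequality over the $n$ pairs, it suffices to prove the bound in (4.3) for
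$$\iint_{I\times J}D\big(v_j(\alpha p+\tau)\big)^n\,D\big(v_{j'}(\beta p-\tau)\big)^n\,dp\,d\tau.$$
Substitute $y=\alpha p+\tau$ and $y'=\beta p-\tau$, with Jacobian $\alpha+\beta$. Suppose that $\beta\ge\alpha$; otherwise exchange the roles of $y$ and $y'$. Then $y'$ lies in an interval of length $\beta|I|+1$. For fixed $y'$, the variable $y=\alpha y'/\beta+(1+\alpha/\beta)\tau$ lies in an interval of length two. Two applications of Lemma 4.1 bound the integral by a multiple of
$$\frac{\beta|I|+1}{(\alpha+\beta)A^2}\le\frac{|I|+1/\gamma}{A^2}=\frac{129\,|I|}{A^2}.$$
This proves (4.3). The non-central intervals meeting $[-L,L]$ have total length at most $6L$, and (c) follows. ∎

### 4.2 Test functions

Let $Z(x)=q\langle x,v\rangle$. For a bounded, compactly supported function $a$, define
$$h_a(x)=\int a(\theta)e^{-i\theta Z(x)}d\theta,\qquad a^*(y)=\sup_{|\theta|\le1+3y}|a(\theta)|.$$
Given $t>0$, put
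$$K=\exp\Big(\frac d2\min\big(c_1,\tfrac t{16},\tfrac1{16}\big)\Big).$$
Then $K\le\sqrt T\le T/4$. From now on $d\ge C_t\log(2q)$, with $C_t$ so large that $d\ge100$ and
$$K\ge AM_t,\qquad\sqrt K\ge16A^{1/t}. \tag{4.4}$$

**Proposition 4.1.** *Let $|a|\le1$ with support in $[0,K]$. Let $F$ be continuous with $|\hat F(\lambda)|\lesssim(1+|\lambda|)^{-t-1}$. For all $\|w\|_1\le1$ and $b\in\mathbb R$,*
$$A\,\big|\mathbb E[h_a\,F(\langle x,w\rangle+b)]\big|\lesssim\frac1{M_t}+\int|\hat F(\lambda)|\,a^*\Big(\frac{|\lambda|}{qd}\Big)\,d\lambda. \tag{4.5}$$

*Proof.* Apply Lemma 4.3 to $u=dw$. Write $\lambda=qdp$ and $\theta=\kappa p+\tau$. By Fourier inversion and (4.1), the modulus of the expectation is at most
$$\iint|\hat F(\lambda)|\,|a(\kappa p+\tau)|\,\Pi(p,\tau)\,d\tau\,d\lambda.$$
We split the plane into four regions.

1. By (a), the region $|\tau|<1$ contributes $O(A^{-1})$ times the integral in (4.5).
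2. On $\mathcal R$, use $|\hat F(\lambda)|\,d\lambda\lesssim(qd)^{-t}|p|^{-t-1}dp$. Summing (c) over the dyadic ranges of $|p|\ge c_2$ gives $O((qd)^{-t}A^{-2})=O(1/(AM_t))$.
3. By (b), the rest of $\{1\le|\tau|\le T/2\}$ contributes $O(Ke^{-c_1d})$.
4. If $|\tau|>T/2$ and the integrand is nonzero, then $|\kappa p|\ge T/4$, so $|\lambda|\ge T/12$. This region contributes $O(KT^{-t})$.

The last two contributions are $O(1/K)$, which is $O(1/(AM_t))$ by (4.4). ∎

Next we find a neuron with large correlation. Fix a nonzero $\rho\in C_c^\infty((1,2))$ with $0\le\rho\le1$.

**Lemma 4.4.** *Let $s\ge0$, and let $(\alpha_j)_{j\ge1}$ be a finitely supported sequence in $[0,1]$. There is $b_0$ with $|b_0|\lesssim A$ such that*
$$a(\theta)=e^{i\theta b_0}\sum_j\alpha_j\rho(2^{-j}\theta),\qquad f=\operatorname{RePU}_s(Z-b_0)$$
*satisfy*
$$A\,|\mathbb E[h_af]|\gtrsim\Sigma:=\sum_j\alpha_j2^{-js},\qquad\|f\|_{\mathcal B_{\operatorname{RePU}_s}}\lesssim(qd)^s.$$

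*Proof.* Put $k(z)=\int\rho(\theta)e^{-i\theta z}d\theta$ and
$$\Phi(z)=\operatorname{RePU}_s(z)\sum_j\alpha_j2^jk(2^jz),$$
so that $h_af=\Phi(Z-b_0)$. Inserting $e^{-\epsilon z}$ and letting $\epsilon\downarrow0$ gives
$$\int_0^\infty z^sk(z)\,dz=\Gamma(s+1)\,e^{-i\pi(s+1)/2}\int\rho(\theta)\theta^{-s-1}d\theta\ne0.$$
By scaling, $|\int\Phi|\asymp\Sigma$ and $\int(1+z^2)|\Phi|\lesssim\Sigma$.

Let $U(b)=\mathbb E\,\Phi(Z-b)$. Then $\int U=\int\Phi$. Since $\mathbb EZ^2\le4\pi^2A^2$, we also have
$$\int b^2|U(b)|\,db\le\mathbb E\int(Z-z)^2|\Phi(z)|\,dz\lesssim A^2\Sigma.$$
For a large constant $B$ it follows that $|\int_{|b|\le BA}U|\gtrsim\Sigma$. Hence $|U(b_0)|\gtrsim\Sigma/A$ for some $|b_0|\le BA$. The neuron $f$ has cost $(q\|v\|_1+|b_0|)^s\lesssim(qd)^s$. ∎

### 4.3 Lower bounds

**Proposition 4.2.** *All lower bounds in Theorem 1 hold.*

*Proof.* Let $a$ and $f$ be as in Lemma 4.4. Suppose we have shown that
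$$\big|\mathbb E[h_a\,\psi(\langle x,w\rangle+b)]\big|\lesssim\frac{\operatorname{cost}_\psi(w,b)}{AM_t}\qquad\text{for all }(w,b). \tag{4.6}$$
Integrating against any measure representing $f$ gives $\|f\|_{\mathcal B_\psi}\gtrsim M_t\Sigma$. Therefore
$$\mathcal C(\operatorname{RePU}_s\to\psi)\gtrsim M_t\,(qd)^{-s}\,\Sigma. \tag{4.7}$$

*The main statement and point 1.* Let $\psi=\operatorname{RePU}_t$, and let $\mathcal J$ be the set of integers $j$ with $2A^{1/t}\le2^j\le K/2$. By (4.4), this set is nonempty and $|\mathcal J|\gtrsim\log K\gtrsim d$.

If $(\alpha_j)$ is supported in $\mathcal J$, then $a^*\le1$, and $a^*(y)=0$ for $y<A^{1/t}/3$. Apply Proposition 4.1 to $F=\chi\operatorname{RePU}_t$, which is allowed by (2.5). The integral in (4.5) is $O((qdA^{1/t})^{-t})=O(1/M_t)$. By homogeneity, (4.6) holds.

For $0<s<t$, take $\alpha_j=1$ at $j=\min\mathcal J$ and zero elsewhere. Then $\Sigma\asymp A^{-s/t}$, and the right side of (4.7) has order $M_t^{1-s/t}$.

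For $s=0$, take $\alpha_j=1$ on all of $\mathcal J$. Then $\Sigma\gtrsim d$, and (4.7) gives the lower bound $dM_t$.

*Point 3.* Let $s=t=1$ and $\psi=\tanh$. As in (3.1), a neuron divided by its cost $L\ge1$ has profile $F(z)=\chi(z)\tanh(Lz)/L$. Uniformly in $L$ we have $\|F\|_{L^1}+\|\partial^2F\|_{L^1}\lesssim1$, so $|\hat F(\lambda)|\lesssim(1+|\lambda|)^{-2}$. Furthermore,
$$\partial F(z)=\partial\chi(z)\tanh(Lz)/L+\chi(z)\cosh^{-2}(Lz).$$
The first term is bounded in $H^1(\mathbb R)$. The second is a product of two functions whose Fourier transforms have finite $L^1$ norms independent of $L$. Hence $\int|\lambda\hat F(\lambda)|\,d\lambda\lesssim1$.

Take $\alpha_j=2^j/A$ for $2\le2^j\le A$, and zero otherwise. Then $a$ is supported in $[2,2A]\subset[0,K]$ and $|a(\theta)|\le|\theta|/A$, so $a^*(y)\le6y/A$. The integral in (4.5) is thus $O(1/(qdA))=O(1/M_1)$, and (4.6) holds. Since $\Sigma=\lfloor\log_2A\rfloor/A$, inequality (4.7) gives
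$$\mathcal C(\operatorname{ReLU}\to\tanh)\gtrsim\log A\asymp\log(2qd).$$

*Points 2 and 4.* The main lower bound and Proposition 2.2, both with $s=t/2$, give
$$M_t^{1/2}\lesssim\mathcal C(\operatorname{RePU}_{t/2}\to\operatorname{RePU}_t)\lesssim\Lambda_{\operatorname{RePU}_t}^{1/2}.$$
So some $\xi\in[-\pi q,\pi q]^d$ has
$$\|e_\xi\|_{\mathcal B_{\operatorname{RePU}_t}}\gtrsim M_t=\sqrt q\,(qd)^{t+1/2}.$$
On the other hand, $\|e_\xi\|_{\mathcal B_{\mathscr F,r}}\le(1+\pi qd)^r$. This proves both sharpness claims in point 4. For $t=1$, the bound $\|e_\xi\|_{\mathcal B_{\sin}}\lesssim qd$ gives $\mathcal C(\sin\to\operatorname{ReLU})\gtrsim q\sqrt d$. Taking a real or imaginary part yields real examples. ∎

## 5 Discussion and conclusion

On quantized inputs, the strict RePU hierarchy becomes a hierarchy of polynomial factors, whose exact order is given by Theorem 1. The step function costs an additional factor $d$, up to a logarithm. Its frequency bands do not decay, and a generic halfspace pays the full price $M_t$ on a number of bands proportional to $d$.

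For the common Lipschitz activation functions the differences are much smaller. By point 3, the norms for ReLU, SoftPlus, GELU, the logistic function and $\tanh$ agree up to a factor $O(\log(2qd))$. A bounded monotone activation function is a constant plus a mixture of steps. By point 1, each of its neurons therefore has ReLU norm $O(d^{5/2}\log(2d))$ on the Boolean cube, however large its weights are.

Three questions remain open.

1. We do not know whether the logarithm in point 1 is needed.
2. For the worst pair of Lipschitz activation functions, we have only placed the constant between $q\sqrt d$ and $q^{4/3}d$.
3. Our lower bounds require the dimension to exceed a multiple of the number of bits per coordinate. They do not cover fixed $d$ with $q\to\infty$.

## A Proofs of the auxiliary lemmas

*Proof of Lemma 2.1.* The function $\psi$ is real, has polynomial growth, and is not a polynomial. The support of the distribution $\hat\psi$ is therefore symmetric and not contained in $\{0\}$. Choose $\zeta\in C_c^\infty((0,\infty))$ with $\langle\hat\psi,\zeta(\lambda)/\lambda\rangle=1$, and let $H$ be the Schwartz function with $2\pi\hat H=\zeta$. Then $(\psi*H)(z)=\langle\hat\psi,\zeta(\lambda)e^{i\lambda z}\rangle$, so
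$$\int G(y)\,(\psi*H)(\omega(z-y))\,dy=2\pi\big\langle\hat\psi,\ \zeta(\lambda)\hat G(\omega\lambda)e^{i\omega\lambda z}\big\rangle.$$
The right side vanishes for $|\omega|>R_0:=2/\min\operatorname{supp}\zeta$. For $\lambda>0$ we have $\int\hat G(\omega\lambda)e^{i\omega\lambda z}d\omega=G(z)/\lambda$. Integrating in $\omega$ gives the absolutely convergent representation
$$G(z)=\frac1{2\pi}\int_{-R_0}^{R_0}\iint G(y)H(\beta)\,\psi\big(\omega(z-y)-\beta\big)\,d\beta\,dy\,d\omega.$$
Set $z=\langle x,w\rangle+b$, and push the measure forward along
$$(\omega,y,\beta)\mapsto\big(\omega w,\ \omega(b-y)-\beta\big).$$
The cost of the resulting neuron is at most a constant times $(1+|\beta|)^t(1+\|w\|_1+|b|+|y|)^t$. Integrating in $\beta$ and $\omega$ proves the lemma. ∎

*Proof of Lemma 4.1.* By periodicity, assume $|y|\le\pi/2$. Let $k,k'$ be independent and uniform on $\{0,\dots,q\}$. For $|y|\le\pi/(2q)$,
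$$D(y)^2=1-2\,\mathbb E\sin^2(y(k-k'))\le1-\frac{8y^2}{\pi^2}\cdot\frac{q(q+2)}6.$$
For the remaining $y$, the inequality $(q+1)\sin(\pi/(2q))\ge3/2$ gives
$$D(y)\le\frac1{(q+1)|\sin y|}\le\min\Big(\frac23,\frac\pi{2q|y|}\Big).$$
These two estimates imply the pointwise bound.

Since $n\ge2$, Bernoulli's inequality gives $D(y)^n\le(1+cnq^2[y]^2/2)^{-1}$. The integral of $D^n$ over one period is thus $O(1/(q\sqrt n))=O(1/A)$. The period of $D(\omega\,\cdot)$ lies in $[\frac12,1]$, so $O(|Y|)$ periods cover $Y$. ∎

*Proof of Lemma 4.2.* Choose the $v_j$ independently and uniformly in $[\pi,2\pi]$. For fixed $\tau\ge1$, the variable $\tau v_j$ is uniform on an interval of length at least $\pi$. Hence $[\tau v_j]<\pi/16$ has probability at most $1/4$. By Hoeffding's inequality, this happens for at least $d/2$ indices with probability at most $e^{-d/8}$.

The set $\frac1{64}\mathbb Z\cap[1,T]$ has at most $64T$ points, and $64Te^{-d/8}<1$ for $d\ge100$. So there is a $v$ such that, at each of these points $\tau$, at least $d/2$ indices satisfy $[\tau v_j]\ge\pi/16$. Every $\tau\in[1,T]$ is within $1/64$ of such a point, and moving to it changes each $\tau v_j$ by at most $\pi/32$. Negative $\tau$ follow by symmetry. ∎
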